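\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\w}{\mathbf w}
\newcommand{\z}{\mathbf z}
\newcommand{\e}{\mathbf e}
\newcommand{\vv}{\mathbf v}
\newcommand{\W}{\mathcal W}
\newcommand{\G}{\mathcal G}
\newcommand{\bt}{\boldsymbol\tau}
\newcommand{\bb}{\bar\beta}
\newcommand{\bl}{\underline\beta}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{All Temperatures for the Price of One:\\ Optimal Rates for Contrastive Learning with Individualized Temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
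We study the cost of optimizing a contrastive loss in which each of $n$ anchors has its own learnable temperature. The iSogCLR algorithm of Qiu et al.\ (2023) finds an $\epsilon$-stationary point in $O(n/(BB'\epsilon^4))$ iterations with batch sizes $B$ and $B'$. For large $n$, its notion of stationarity places no restriction on the temperatures. We give an algorithm that needs $O(\epsilon^{-2}+\min\{\epsilon^{-3},\sqrt N\epsilon^{-2}\}/B)$ iterations for smooth normalized encoders, where $N\le\infty$ is the number of augmented views. Its guarantee is also stronger: all $n$ temperatures are simultaneously within $O(\epsilon)$ of optimal, and the model is stationary for the robust loss in which the temperatures are minimized exactly. The algorithm keeps no per-anchor variables. It reads every temperature from one signed bank of embeddings, whose accuracy we bound uniformly over anchors and temperatures with no dependence on $n$ or on the dimension. For a fixed minimal temperature $\tau_0$, a lower bound matches the rate up to a constant whenever $N=O(n)$ or $n\ge\epsilon^{-2}$. The dependence on $\tau_0$ is $e^{2/\tau_0}$ times a polynomial, and no bound that is independent of $n$ can give our guarantee with a smaller exponent.
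\end{abstract}

\section{Introduction}

Contrastive learning (CL) trains an encoder to rank another view of an anchor image above the views of other images. A temperature decides how strongly the loss concentrates on the hardest negatives. \citet{qiu23} derived one temperature per anchor from distributionally robust optimization (DRO), which led them to the objective
\begin{equation}\label{eq:F}
F(\w,\bt)=\frac1n\sum_{i=1}^nF_i(\w,\tau_i),\qquad
F_i(\w,\tau)=\tau\log\E_{\z\sim\mu_i}\exp\Big(\frac{h_i(\w,\z)}{\tau}\Big)+\tau\rho,\qquad \tau_i\ge\tau_0 .
\end{equation}
Here $\mu_i$ is the distribution of the negatives of anchor $i$, $h_i$ is a hardness score, and $\rho$ is the radius of a KL ball. Their main theorem states that iSogCLR reaches an $\epsilon$-stationary point of $F$ in $O(n/(BB'\epsilon^4))$ iterations, using $B$ anchors and $B'$ negatives per iteration.

This leaves two questions. The first is the true dependence on $n$ and $\epsilon$. The second is whether the temperatures are learned at all. Each $\tau_i$ enters \eqref{eq:F} with weight $1/n$, so $\|\nabla_{\bt}F\|=O(n^{-1/2})$ at \emph{every} point. Once $n\gg\epsilon^{-2}$, arbitrary temperatures pass the stationarity test. To control each temperature through that theorem, one must apply it with accuracy $\epsilon/n$, which turns the factor $n$ into $n^5$.

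We answer both questions. Our contributions are as follows.
\begin{itemize}
\item We introduce \emph{uniform stationarity}, which controls the worst of the $n$ temperatures and implies the criterion of \citet{qiu23}.
\item We propose iBankCLR and prove that it attains uniform $\epsilon$-stationarity with
\[
\mathrm{poly}(1/\tau_0)\cdot\epsilon^{-2}\min\big\{\Lambda/\epsilon,\ \sqrt{\Lambda N},\ N\big\},\qquad \Lambda=e^{2/\tau_0},
\]
encoder evaluations, which can be processed in mini-batches of any size (Theorem~\ref{thm:main}).
\item We prove lower bounds for all randomized algorithms (Theorem~\ref{thm:lower}). For fixed $\tau_0$ and $N=O(n)$, they match our rate in $n$, $\epsilon$ and $B$. They also show that the exponent in $\Lambda$ is necessary.
\end{itemize}

\section{Related Work}

{\noindent\bf Coupled Compositional Optimization.} SogCLR \citep{yuan22} and iSogCLR treat the loss as a finite-sum coupled compositional problem \citep{wang22} and track one normalizer per anchor. MSVR \citep{jiang22,jiang26} adds variance reduction to this scheme. Table~\ref{tab} lists the rates. These bounds amount to at least order $n\epsilon^{-2}$ encoder evaluations, because the number $B'$ of negatives stops helping once it reaches $\epsilon^{-2}$ or the size of the negative set. Our bound is smaller by a factor of at least $\sqrt n$ when $N=O(n)$.

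\begin{table}[h]
\centering
\caption{Iteration bounds for fixed $\tau_0$. MSVR is stated for general smooth unconstrained problems. MSVR and our method assume smoothness of the sampled functions; iSogCLR assumes it only of their means.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Method & Iterations & Criterion\\
\midrule
iSogCLR \citep{qiu23} & $n/(BB'\epsilon^4)$ & Euclidean\\
MSVR-v2 \citep{jiang22} & $n/(B\sqrt{B'}\epsilon^3)$ & Euclidean\\
MSVR-v3 \citep{jiang22} & $n\sqrt N/(B\sqrt{B'}\epsilon^2)$ & Euclidean\\
Theorem~\ref{thm:main} & $\epsilon^{-2}+\min\{\epsilon^{-3},\sqrt N\epsilon^{-2}\}/B$ & uniform\\
Theorem~\ref{thm:lower} (lower bound) & $\epsilon^{-2}+\min\{\epsilon^{-3},\sqrt n\epsilon^{-2}\}/B$ & either\\
\bottomrule
\end{tabular}
\end{table}

{\noindent\bf Rates Independent of $n$.} For a fixed temperature, \citet{yau24} obtain an $O(\epsilon^{-4})$ rate by MCMC negative sampling. For conditional stochastic optimization, \citet{he23} obtain $O(\epsilon^{-3.5})$ when the outer function has several bounded derivatives. \citet{hu24} combine multilevel Monte Carlo with variance reduction and reach order $\epsilon^{-3}$ under regularity conditions on the multilevel differences. Applied to $F$, such results inherit the weakness of the Euclidean criterion. Minimizing over the temperatures first removes that weakness, but the resulting loss is in general not twice differentiable where an optimal temperature meets $\tau_0$. Our analysis needs no such differentiability.

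\smallskip
{\noindent\bf Optimizing $\tau$.} \citet{qi22} obtain $\tilde O(\epsilon^{-3})$ for DRO with a single KL constraint, and hence a single temperature. We reach this rate, without logarithms, for any number of constraints. \citet{qiu24} train a network to predict the temperature from the embedding. We also treat the temperature as a function of the embedding, but compute it with a worst-case guarantee.

\smallskip
{\noindent\bf Techniques We Build On.} Banks of stored embeddings go back to \citet{wu18} and \citet{he20}. Recursive difference estimators with normalized steps are due to \citet{fang18}, and were nested for compositions by \citet{zhang21}. Gaussian perturbation with a change of measure is a PAC-Bayesian route to dimension-free bounds \citep{catoni17}; see \citet{haddouche23} for the martingale inequality behind our version. Our first lower bound adapts the chains of \citet{carmon20} and \citet{arjevani23}. The bound $\Omega(\sqrt n\epsilon^{-2})$ for individually smooth finite sums is due to \citet{peng26}. We include a short construction because normalized encoders require bounded components.

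\section{Preliminaries}

There are $n\ge2$ images $\mathbf x_1,\dots,\mathbf x_n$ and a set $\mathcal P$ of augmentations. The set carries a probability distribution, which is uniform if $\mathcal P$ is finite. Let $N=n|\mathcal P|\le\infty$. A \emph{tagged view} is a pair $(j,\z)$, where $j$ is uniform in $[n]$ and $\z$ is a random augmentation of $\mathbf x_j$. The distribution $\mu_i$ is that of $\z$ given $j\ne i$, so
\[
\E_{\mu_i}f(\z)=\E[\omega_{ij}f(\z)],\qquad \omega_{ij}=\tfrac{n}{n-1}\mathbf 1\{j\neq i\}\le2 .
\]
As in \citet{qiu23}, image $i$ has a fixed anchor view $\z_i$ and positive view $\z_i^+$. For an encoder $\e(\w;\z)\in\R^k$, set
\[
s_i(\w,\z)=\ip{\e(\w;\z_i)}{\e(\w;\z)},\qquad h_i(\w,\z)=s_i(\w,\z)-s_i(\w,\z_i^+).
\]
The parameter $\w$ lies in a closed convex set $\W\subset\R^d$ with normal cone $\mathcal N_\W$. We take $\rho>0$ and $0<\tau_0\le1$, and restrict temperatures to $[\tau_0,\tau_{\max}]$ with $\tau_{\max}=\tau_0+4/\rho$. This interval contains the optimal temperatures. We write $\bb=1/\tau_0$, $\bl=1/\tau_{\max}$ and $\Lambda=e^{2\bb}$.

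\begin{ass}\label{ass}
There are $G,L\ge1$ such that, for every view $\z$ and on an open convex set containing $\W$, we have $\|\e(\w;\z)\|=1$, $\|\nabla\e(\w;\z)\|\le G$, and $\nabla\e(\cdot;\z)$ is $L$-Lipschitz in operator norm.
\end{ass}

{\noindent\bf Remark:} \citet{qiu23} also use normalized encoders. Their regularity assumptions concern only expectations and variances, so Assumption~\ref{ass} is stronger. Smoothness of the sampled functions is the usual requirement for any rate below $\epsilon^{-4}$ \citep{arjevani23}.

\smallskip
An \emph{encoder call} gives access to $\e(\w;\z)$ and its Jacobian for one pair $(\w,\z)$ with $\w\in\W$. An \emph{iteration} is a batch of at most $B$ calls. Our algorithm uses the Jacobian only through vector--Jacobian products. We write $x\lesssim y$ if $x\le Cy$, where $C$ is bounded by a fixed polynomial in $\bb,G,L,\rho,1/\rho$. In particular, $C$ does not depend on $n,N,d,k,B$ or $\epsilon$.

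\section{Uniform Stationarity for Robust Contrastive Objectives}

\subsection{Formulations}

Fix $\w$ and $i$, and let $\beta=1/\tau$. Define the normalizer, the density of the tilted distribution, and its divergence from $\mu_i$:
\[
Z_i(\beta)=\E_{\mu_i}e^{\beta s_i},\qquad r_{i,\beta}=\frac{e^{\beta s_i}}{Z_i(\beta)},\qquad
D_i(\beta)=\E_{\mu_i}[r_{i,\beta}\log r_{i,\beta}]=\frac{\beta Z_i'(\beta)}{Z_i(\beta)}-\log Z_i(\beta).
\]
Let $V_i(\beta)$ be the variance of $s_i$ under the tilted distribution. Differentiation and $|s_i|\le1$ give
\begin{equation}\label{eq:basic}
\partial_\tau F_i=\rho-D_i(\beta),\qquad D_i'(\beta)=\beta V_i(\beta),\qquad r_{i,\beta}\le e^{2\beta},\qquad 0\le D_i(\beta)\le2\beta .
\end{equation}
Hence $F_i(\w,\cdot)$ has the unique minimizer $\tau_i^*(\w)=1/\beta_i^*$, where $\beta_i^*=\max\{\beta\le\bb:D_i(\beta)\le\rho\}$. Since $D_i(\bl)\le\rho/2$, we have $\beta_i^*>\bl$. Write $r_i^*=r_{i,\beta_i^*}$ and
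\[
\Phi(\w)=\min_{\bt}F(\w,\bt).
\]
Up to an additive constant, $\Phi$ is the average robust global contrastive loss of \citet{qiu23}.

The optimality residual of temperature $i$ is
\[
R_i=|D_i(1/\tau_i)-\rho|\ \text{ if }\tau_i>\tau_0,\qquad R_i=(D_i(\bb)-\rho)_+\ \text{ if }\tau_i=\tau_0 .
\]
Let $\G_F=\dist(0,\nabla_\w F(\w,\bt)+\mathcal N_\W(\w))$ and $\G_\Phi=\dist(0,\nabla\Phi(\w)+\mathcal N_\W(\w))$. The Euclidean criterion of \citet{qiu23} is
\begin{equation}\label{eq:old}
\E\Big[\G_F^2+\frac1{n^2}\sum_{i}R_i^2\Big]\le\epsilon^2 .
\end{equation}
By \eqref{eq:basic}, its second term is at most $\max\{\rho,2\bb\}^2/n$ for all temperatures.

\begin{definition}
A random pair $(\w,\bt)$ is \emph{uniformly $\epsilon$-stationary} if $\E[\G_F^2+\G_\Phi^2+\max_iR_i^2]\le\epsilon^2$.
\end{definition}

\subsection{An Intuitive Explanation}

The normalizers are values of the moment generating functions
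\[
M_i(\w,\theta)=\E\big[\omega_{ij}\exp\ip{\theta}{\e(\w;\z)}\big],\qquad \|\theta\|\le\bb,
\]
because $Z_i(\beta)=M_i(\w,\beta\e(\w;\z_i))$. The anchor and its temperature enter only through the vector $\theta$ and one excluded tag. A single embedded negative is therefore informative about every anchor at every temperature. This suggests tracking the distribution of the embeddings instead of $n$ separate numbers.

There are two obstacles. First, the anchor embeddings depend on all past samples through $\w$, so the estimate must be accurate uniformly in $\theta$ and $i$. A union bound would introduce $k$ and $\log n$. Lemma~\ref{lem:unif} avoids both by perturbing $\theta$ and masking tags at random. Second, the equation $D_i(\beta)=\rho$ can be exponentially ill-conditioned. Lemma~\ref{lem:cal} shows that $V_i$ can be small only when $Z_i$ is large, and then $Z_i$ is estimated with small relative error. The two effects cancel, so the factor $\Lambda$ is paid once.

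\section{iBankCLR for Stochastic Optimization}

A \emph{bank} is a finite list of triples $(c,j,\e)$, each consisting of a real weight, a tag and a unit vector. It defines
\[
\widehat M_i(\theta)=\sum_{(c,j,\e)}c\,\omega_{ij}\exp\ip\theta\e .
\]
To obtain the temperature of anchor $i$ at $\w$, put
\[
\widehat Z(\beta)=\widehat M_i(\beta\e(\w;\z_i)),\qquad \widetilde Z(\beta)=\max\{\widehat Z(\beta),e^{-\beta}\},\qquad
\widehat D(\beta)=\frac{\beta\widehat Z'(\beta)}{\widetilde Z(\beta)}-\log\widetilde Z(\beta).
\]
If $\widehat D(\bb)\le\rho$, let $\hat\beta_i=\bb$. Otherwise, if $\widehat D(\bl)\ge\rho$, let $\hat\beta_i=\bl$. In the remaining case, let $\hat\beta_i$ be the root of $\widehat D=\rho$ to which bisection on $[\bl,\bb]$ converges. Then set
\begin{equation}\label{eq:read}
\hat\tau_i=1/\hat\beta_i,\qquad \hat r_i(\z)=e^{\hat\beta_is_i(\w,\z)}/\widetilde Z(\hat\beta_i).
\end{equation}
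A \emph{gradient sample} $(i,j,\z)$ consists of a uniform index $i$ and an independent tagged view. Using $\w_t$ and the bank of step $t$ in \eqref{eq:read}, define
\begin{equation}\label{eq:g}
g_t(i,j,\z)=\omega_{ij}\hat r_i(\z)\nabla s_i(\w_t,\z)-\nabla s_i(\w_t,\z_i^+).
\end{equation}
Algorithm~\ref{alg} updates both the bank and the gradient estimate by sampled differences. For a step length $\eta\le1/(G\bb)$, its parameters are
\begin{equation}\label{eq:par}
K=\min\Big\{\Big\lfloor\frac1{G\bb\eta}\Big\rfloor,\Big\lceil\sqrt{N/\Lambda}\Big\rceil\Big\},\qquad b=\lceil\Lambda K\rceil,\qquad b_0=\lceil\Lambda/\eta^2\rceil,\qquad S=\lceil\eta^{-2}\rceil .
\end{equation}

\begin{algorithm}[h]
\caption{iBankCLR (all draws are fresh and independent)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\w_0\in\W$ and $\eta$
\FOR{$t=0,1,\dots,S$}
\IF{$K$ divides $t$ and $N\le b_0$}
\STATE Reset the bank to $(1/N,j,\e(\w_t;\z))$ over all $N$ views, and set $\vv_t=\nabla\Phi(\w_t)$
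\ELSIF{$K$ divides $t$}
\STATE Reset the bank to $(1/b_0,j,\e(\w_t;\z))$ over $b_0$ random tagged views
\STATE Let $\vv_t$ be the average of $g_t$ over $b_0$ gradient samples
\ELSE
\STATE For $b$ random tagged views, append $(1/b,j,\e(\w_t;\z))$ and $(-1/b,j,\e(\w_{t-1};\z))$ to the bank
\STATE Let $\vv_t$ be $\vv_{t-1}$ plus the average of $g_t-g_{t-1}$ over $b$ gradient samples
\ENDIF
\STATE Choose $\w_{t+1}\in\arg\min\{\ip{\vv_t}{\w}:\w\in\W,\ \|\w-\w_t\|\le\eta\}$ and set $\chi_t=\ip{\vv_t}{\w_t-\w_{t+1}}/\eta$
\ENDFOR
\STATE Draw $\hat t$ uniformly from the $\lceil S/2\rceil$ indices $t<S$ with the smallest $\chi_t$
\STATE Return $\hat\w=\w_{\hat t+1}$ and the bank of step $\hat t+1$, which defines $\hat\bt$ through \eqref{eq:read}
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, there is $C_0\lesssim1$ such that the following holds for every $\epsilon\in(0,1]$ and $B\ge1$. With $\eta=\epsilon/C_0$, the output $(\hat\w,\hat\bt)$ of Algorithm~\ref{alg} is uniformly $\epsilon$-stationary and satisfies
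\[
\E\max_{i\in[n]}|\hat\tau_i-\tau_i^*(\hat\w)|^2\le\Lambda\epsilon^2 .
\]
The number $Q$ of encoder calls and the number $T$ of iterations satisfy
\[
Q\lesssim\min\Big\{\frac{\Lambda}{\epsilon^3},\ \frac{\sqrt{\Lambda N}}{\epsilon^2},\ \frac N{\epsilon^2}\Big\},\qquad T\lesssim\frac1{\epsilon^2}+\frac QB .
\]
\end{thm}

{\noindent\bf Remark:} The output satisfies \eqref{eq:old} in particular. Reading one temperature from the returned bank takes one further call, on that anchor, so listing all of them takes $n$ calls. The bank holds $O(\min\{N,b_0\})$ embeddings, and no Jacobian is stored. Each sampled anchor is compared with the whole bank. This arithmetic and the scalar root finding are not encoder calls and are not counted in $Q$. The proof is in Appendix~\ref{app:conv}, and Appendix~\ref{app:bi} treats the bimodal objective.

\section{Lower Bounds}

The next theorem applies to all randomized algorithms with a fixed budget, including those that choose views adaptively.

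\begin{thm}\label{thm:lower}
There are absolute constants $c_0,\epsilon_0>0$ with the following properties. Consider the instances, in all dimensions, with $|\mathcal P|=2$ and bounded $\W$ that satisfy Assumption~\ref{ass} with $G=L=1$.
\begin{itemize}
\item[(a)] Let $n\ge16$ and $\epsilon\le\epsilon_0$, and let $\tau_0$ and $\rho$ be arbitrary. An algorithm that guarantees $\E\G_F^2\le\epsilon^2$ needs
\[
T\ge c_0\big(\epsilon^{-2}+\min\{\epsilon^{-3},\sqrt n\epsilon^{-2}\}/B\big).
\]
\item[(b)] Let $\epsilon\le\rho/128$, let $\tau_0$ be small enough in terms of $\rho$, and let $n$ be large enough. An algorithm that guarantees $\E R_1^2\le\epsilon^2$ needs $Q\ge c_0\Lambda\rho^2\epsilon^{-2}$.
\end{itemize}
\end{thm}

{\noindent\bf Remark:} Part (a) applies already to \eqref{eq:old}. Thus, for fixed $\tau_0$ and $N=O(n)$, the Euclidean and uniform criteria have the same complexity up to a constant. Part (b) excludes any bound $e^{\gamma/\tau_0}\mathrm{poly}(1/\tau_0,1/\epsilon)$ with $\gamma<2$ for uniform stationarity. The proof is in Appendix~\ref{app:lower}.

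\section{Conclusion}

Because anchors share their negatives, one bank of embeddings determines all individualized temperatures. This gives the optimal rate in $n$, $\epsilon$ and $B$, together with a guarantee for every temperature. We have not determined the joint dependence on $\tau_0$ and $\epsilon$. Our lower bounds show that the factors $\Lambda$ and $\epsilon^{-3}$ are each needed, but not that their product is, and we do not claim that the factor $\sqrt\Lambda$ in the finite-data bound is optimal.

\appendix

\section{Stability of the Optimal Weights}

Assumption~\ref{ass} implies that $\|\nabla s_i\|\le2G$ and that $\nabla s_i$ is $(2L+2G^2)$-Lipschitz. Fix $i$. For nonnegative functions $r,r'$, let $H(r,r')=\|\sqrt r-\sqrt{r'}\|_{L^2(\mu_i)}$. Factoring $r-r'$ gives
\begin{equation}\label{eq:H}
\E_{\mu_i}|r-r'|\le H(2+H)\ \text{ if }\E_{\mu_i}r'=1,\qquad
\E_{\mu_i}(r-r')^2\le4\Lambda H^2\ \text{ if }r,r'\le\Lambda .
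\end{equation}
For two densities we also have the standard bounds $\E_{\mu_i}|r-r'|\le2H$ and $H^2\le\KL(r\|r')$.

\begin{lemma}\label{lem:smooth}
We have $H(r_i^*(\w),r_i^*(\w'))\le2G\bb\|\w-\w'\|$. Moreover,
\[
\nabla\Phi(\w)=\frac1n\sum_i\big(\E_{\mu_i}[r_i^*\nabla s_i(\w,\z)]-\nabla s_i(\w,\z_i^+)\big),
\]
and $\nabla\Phi$ is $L_\Phi$-Lipschitz with $L_\Phi\lesssim1$. Finally, $\sup\Phi-\inf\Phi\le4$.
\end{lemma}

\begin{proof}
Let $s,r,\tau,D$ be the similarity, optimal density, optimal temperature and its divergence at $\w$. Let $s^\circ,r^\circ,\tau^\circ,D^\circ$ be those at $\w'$. Both $s-\tau\log r$ and $s^\circ-\tau^\circ\log r^\circ$ are constant in $\z$, so
\[
\E_{\mu_i}[(r-r^\circ)(s-s^\circ)]=\tau\KL(r^\circ\|r)+\tau^\circ\KL(r\|r^\circ)+(\tau-\tau^\circ)(D-D^\circ).
\]
If $\tau>\tau^\circ$, then $D=\rho\ge D^\circ$, and symmetrically. The last term is therefore nonnegative. It follows that $2\tau_0H^2\le2H\|s-s^\circ\|_\infty$, which is the first claim.

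The formula for $\nabla\Phi$ follows from Danskin's theorem, since each minimizing temperature is unique. The first claim then gives $L_\Phi\le4L+4G^2+8G^2\bb$. Finally, $|h_i|\le2$ implies $|\Phi-\tau_0\rho|\le2$.
\end{proof}

\section{iBankCLR for the Bimodal Setting}\label{app:bi}

The image--text objective of \citet{qiu23} is the sum of two functions of the form \eqref{eq:F}, with separate temperatures. One has image anchors and text negatives, and the other has the reverse. Keep one bank and one gradient estimate for each function, and step with the sum of the estimates. The lemmas below use only that the iterates depend on past samples and move by at most $\eta$ per step. They therefore apply to each function, and Theorem~\ref{thm:main} holds with $N=2n$.

\section{Convergence Analysis}\label{app:conv}

The \emph{error} of a bank at $\w$ is the smallest $\delta$ such that, for all $i\in[n]$ and $\|\theta\|\le\bb$,
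\begin{equation}\label{eq:delta}
|\widehat M_i(\theta)-M_i(\w,\theta)|+|\ip{\theta}{\nabla\widehat M_i(\theta)-\nabla_\theta M_i(\w,\theta)}|\le\delta\sqrt{e^{-\bb}M_i(\w,\theta)} .
\end{equation}
Let $\delta_t$ be the error of the bank of step $t$ at $\w_t$. Constants hidden by $\lesssim$ do not depend on $\eta\le1/(G\bb)$. We first show that an accurate bank yields accurate temperatures and weights.

\begin{lemma}\label{lem:cal}
If a bank has error $\delta$ at $\w$, then for every $i$ the quantities in \eqref{eq:read} satisfy
\[
R_i\lesssim\delta,\qquad H(r_{i,\hat\beta_i},r_i^*)\lesssim\delta,\qquad H(\hat r_i,r_i^*)\lesssim\delta,\qquad|\hat\tau_i-\tau_i^*|\lesssim\sqrt\Lambda\,\delta,\qquad \hat r_i\le\Lambda .
\]
\end{lemma}

\begin{proof}
We drop the index $i$. The bound $\hat r\le\Lambda$ follows from $\widetilde Z(\beta)\ge e^{-\beta}$. Since $Z(\beta)\ge e^{-\beta}$ too,
\[
|\widetilde Z-Z|\le|\widehat Z-Z|\le\delta\sqrt{e^{-\bb}Z}\le\delta\sqrt{\widetilde ZZ}.
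\]
For $x=(Z/\widetilde Z)^{1/2}$ this reads $|x^2-1|\le\delta x$, so $|x-1|\le\delta$. At $\hat\beta$ we have $H(\hat r,r_{\hat\beta})=|x-1|$. The third bound therefore follows from the second.

The first, second and fourth bounds are trivial if $\delta>\min\{1/2,\rho/(24\bb)\}$, because their left sides are $\lesssim1$. Assume that $\delta$ is at most this value.

\emph{Residual.} Let $u(\beta)=(e^{-\bb}/Z(\beta))^{1/2}\in[\Lambda^{-1/2},1]$. By \eqref{eq:delta}, both $|\widetilde Z-Z|$ and $\beta|\widehat Z'-Z'|$ are at most $\delta uZ$. Using $\widetilde Z\ge Z/2$ and $|Z'|\le Z$, we get
\[
|\widehat D(\beta)-D(\beta)|\le(2+2\beta+2)\,\delta u(\beta)\le6\bb\,\delta u(\beta)\le\rho/4 .
\]
In particular, $\widehat D(\bl)<\rho$. Hence $\widehat D(\hat\beta)\le\rho$, with equality unless $\hat\beta=\bb$. Put $\hat u=u(\hat\beta)$ and $\kappa=6\bb\delta\hat u$. Then $R\le\kappa\lesssim\delta$.

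\emph{Conditioning.} Let $m$ be the mean of $s$ under the distribution tilted at $\beta$, and let $y=-\beta(s-m)$. Under that distribution, $\E y=0$, $\E y^2=\beta^2V$ and $\E e^y=e^{\beta m}/Z=e^D$. Since $y\le\beta(1+m)$ and $1+m\ge0$, Taylor's theorem gives $e^y\le1+y+\frac12y^2e^{\beta(1+m)}$. Taking expectations yields $e^D-1\le\frac12\beta^2Ve^\beta Ze^D$. Consequently,
\begin{equation}\label{eq:var}
V(\beta)\ge2\bb^{-2}\big(1-e^{-D(\beta)}\big)u(\beta)^2 .
\end{equation}

\emph{Combining the two.} We may assume $\hat\beta\ne\beta^*$. Let $I$ be the interval between them. If $\hat\beta<\beta^*$, then $\rho-\kappa\le D(\hat\beta)\le D(\beta^*)\le\rho$. If $\hat\beta>\beta^*$, then $\rho=D(\beta^*)\le D(\hat\beta)\le\rho+\kappa$. In both cases $D\ge3\rho/4$ on $I$, and \eqref{eq:basic} gives
\[
\int_IV(\beta)\,d\beta\le\kappa/\bl\lesssim\delta\hat u .
\]
The function $\log Z$ is $1$-Lipschitz, so $u^2\ge\hat u^2/e$ within distance one of $\hat\beta$. With \eqref{eq:var}, this yields $\min\{|I|,1\}\hat u^2\lesssim\delta\hat u$. Since $|I|\le\bb\min\{|I|,1\}$, we obtain $|I|\lesssim\delta/\hat u$. Hence $|\hat\tau-\tau^*|\le\tau_{\max}^2|I|\lesssim\sqrt\Lambda\delta$. Finally, $\partial_\beta\sqrt{r_\beta}$ has norm $\frac12\sqrt{V(\beta)}$ in $L^2(\mu_i)$, so
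\[
H(r_{\hat\beta},r^*)^2\le\frac{|I|}4\int_IV(\beta)\,d\beta\lesssim\frac\delta{\hat u}\cdot\delta\hat u=\delta^2 .\qedhere
\]
\end{proof}

Next comes the uniform deviation bound. For $\phi(y)=e^y$ or $\phi(y)=ye^y$, write
\[
f_{i,\theta}(\w;j,\z)=\omega_{ij}\,\phi(\ip\theta{\e(\w;\z)}).
\]
Its expectation is $M_i(\w,\theta)$ or $\ip\theta{\nabla_\theta M_i(\w,\theta)}$, respectively.

\begin{lemma}\label{lem:unif}
Fix $\bar\w\in\W$ and an integer $m\ge\Lambda$. For $l=1,\dots,m$, let $(j_l,\z^l)$ be a tagged view independent of the past. Let $\w_l,\w_l'\in\W$ be determined by the past, lie within $1/(G\bb)$ of $\bar\w$, and satisfy $\|\w_l-\w_l'\|\le\eta$. Consider either of the sequences
\[
X_l=f_{i,\theta}(\w_l;j_l,\z^l),\qquad X_l=\big(f_{i,\theta}(\w_l';j_l,\z^l)-f_{i,\theta}(\w_l;j_l,\z^l)\big)/\eta .
\]
There is a random variable $U\ge0$ with $\E(1+U)^4\lesssim1$ such that, simultaneously for all $i$ and $\|\theta\|\le\bb$,
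\[
\Big|\sum_{l=1}^m(X_l-\E_{l-1}X_l)\Big|\lesssim(1+U)\sqrt{me^{\bb}M_i(\bar\w,\theta)} .
\]
Here $\E_{l-1}$ integrates over $(j_l,\z^l)$ with everything else fixed.
\end{lemma}

\begin{proof}
\emph{Randomizing the index.} Let $P$ be the law of independent $\xi\sim N(0,I_k)$ and $\sigma$ uniform on $\{0,1\}^n$. Let $P_{i,\theta}$ be the law under which $\xi\sim N(\theta,I_k)$ and, independently, $\sigma$ is uniform subject to $\sigma_i=0$. Then
\[
\KL(P_{i,\theta}\|P)=\|\theta\|^2/2+\log2\le2\bb^2 .
\]
Let $\tilde\phi(y)=e^{y-1/2}$ or $(y-1)e^{y-1/2}$, respectively. Then $\E\tilde\phi(y+g)=\phi(y)$ for $g\sim N(0,1)$. Define $\widetilde X_l$ like $X_l$, with $f_{i,\theta}$ replaced by
\[
\tfrac{2n}{n-1}\,\sigma_j\,\tilde\phi(\ip\xi{\e(\w;\z)}).
\]
This function does not depend on $(i,\theta)$. Since embeddings have unit norm, $\E_{P_{i,\theta}}\widetilde X_l=X_l$.

Put $Y_l=\omega_{ij_l}\exp\ip\theta{\e(\bar\w;\z^l)}$ and $\bar M=M_i(\bar\w,\theta)=\E_{l-1}Y_l$. We claim that, for some $C_1\lesssim1$,
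\begin{equation}\label{eq:second}
\E_{P_{i,\theta}}\widetilde X_l^2\le C_1e^{\bb}Y_l .
\end{equation}
Both sides vanish if $j_l=i$. Otherwise, let $\bar y=\ip\theta{\e(\bar\w;\z^l)}$. For $\w$ on the segment $[\w_l,\w_l']$, the number $y=\ip\theta{\e(\w;\z^l)}$ satisfies $|y|\le\bb$ and $|y-\bar y|\le1$. The fourth moments of $\tilde\phi(y+g)$ and $\tilde\phi'(y+g)$ are therefore $\lesssim e^{4\bar y}$. For the first sequence this gives $\E_{P_{i,\theta}}\widetilde X_l^2\lesssim e^{2\bar y}$.

For the second sequence, parametrize the segment by $[0,1]$ and write the difference as the integral of $\tilde\phi'(\ip\xi\e)\ip\xi{\dot\e}$, where $\|\dot\e\|\le G\eta$. The fourth moment of $\ip\xi{\dot\e}$ is $\lesssim\eta^4$. The Jensen and Cauchy--Schwarz inequalities again give $\E_{P_{i,\theta}}\widetilde X_l^2\lesssim e^{2\bar y}$. Since $e^{2\bar y}\le e^{\bb}Y_l$, \eqref{eq:second} follows.

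\emph{Change of measure.} For real $\lambda$, set
\[
A_\lambda(\xi,\sigma)=\sum_l\Big[\lambda(\widetilde X_l-\E_{l-1}\widetilde X_l)-\frac{\lambda^2}2\big(\widetilde X_l^2+\E_{l-1}\widetilde X_l^2\big)\Big],\qquad U_\lambda=\log\E_Pe^{A_\lambda}.
\]
The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. Applying it conditionally at each $l$ shows that $\E e^{A_\lambda(\xi,\sigma)}\le1$ for each $(\xi,\sigma)$. Hence $\E e^{U_\lambda}\le1$. The Donsker--Varadhan inequality gives $\E_{P_{i,\theta}}A_\lambda\le2\bb^2+U_\lambda$ for all $(i,\theta)$ at once. By \eqref{eq:second}, for $\lambda>0$,
\begin{equation}\label{eq:pb}
\Big|\sum_l(X_l-\E_{l-1}X_l)\Big|\le\frac{C_1\lambda e^{\bb}}2\Big(\sum_lY_l+m\bar M\Big)+\frac{2\bb^2+\max\{U_\lambda,U_{-\lambda}\}}\lambda .
\end{equation}

\emph{Choice of $\lambda$.} The sequence $Y_l$ is itself of the first kind. We use \eqref{eq:pb} for $Y_l$ with $\lambda=1/(C_1e^{\bb})$. We use it for $X_l$ with $\lambda=(me^{\bb+q})^{-1/2}$, for all integers $|q|\le\bb+1$. Let $U$ be the maximum of zero and the $O(\bb)$ variables $U_{\pm\lambda}$ that occur. Then $\E e^U=O(\bb)$, so $\E(1+U)^4\lesssim1$. The first application gives
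\[
\sum_lY_l\le3m\bar M+2C_1e^{\bb}(2\bb^2+U)\lesssim(1+U)m\bar M,
\]
because $m\bar M\ge\Lambda e^{-\bb}=e^{\bb}$. The second application, with $q=\lfloor\log\bar M\rfloor$, now gives the lemma.
\end{proof}

\begin{lemma}\label{lem:bank}
In Algorithm~\ref{alg}, $\E\delta_t^4\lesssim\eta^4$ for every $t$.
\end{lemma}

\begin{proof}
Let $t_0\le t$ be the last reset. Condition on the history that determines $\bar\w=\w_{t_0}$. The points $\w_{t_0},\dots,\w_t$ lie within $K\eta\le1/(G\bb)$ of $\bar\w$. In particular, $\bar M=M_i(\bar\w,\theta)\le eM_i(\w_t,\theta)$.

Each of the two differences in \eqref{eq:delta} is the sum of the error at the reset and the errors of the later updates. The error at the reset is zero if $N\le b_0$. Otherwise, Lemma~\ref{lem:unif} with $m=b_0$ shows that it is
\[
\lesssim(1+U)\,b_0^{-1}\sqrt{b_0e^{\bb}\bar M}\le(1+U)\,\eta\sqrt{e^{-\bb}\bar M}.
\]
If $t>t_0$, the conditional means of the updates telescope. Their total error is therefore $\eta/b$ times a centered sum of the second kind in Lemma~\ref{lem:unif}, with $m=(t-t_0)b\in[\Lambda,Kb]$. It is
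\[
\lesssim(1+U')\frac\eta b\sqrt{Kbe^{\bb}\bar M}\le(1+U')\,\eta\sqrt{e^{-\bb}\bar M}.
\]
Sum these bounds over the two choices of $\phi$ and take fourth moments.
\end{proof}

\begin{lemma}\label{lem:grad}
In Algorithm~\ref{alg}, the error $\Delta_t=\|\vv_t-\nabla\Phi(\w_t)\|$ satisfies $\E\Delta_t^2\lesssim\eta^2$ for every $t$.
\end{lemma}

\begin{proof}
Let $\E'$ integrate over one gradient sample, with the iterates and banks fixed. Let $g_t^*$ be \eqref{eq:g} with $r_i^*(\w_t)$ in place of $\hat r_i$, so that $\E'g_t^*=\nabla\Phi(\w_t)$. Lemmas~\ref{lem:smooth} and~\ref{lem:cal}, together with \eqref{eq:H}, $\omega_{ij}^2\le2\omega_{ij}$ and $\E_{\mu_i}(r_i^*)^2\le\Lambda$, give
\begin{align*}
\|\E'g_t-\nabla\Phi(\w_t)\|&\lesssim\delta_t+\delta_t^2, & \E'\|g_t-g_t^*\|^2&\lesssim\Lambda\delta_t^2,\\
\E'\|g_t^*\|^2&\lesssim\Lambda, & \E'\|g_t^*-g_{t-1}^*\|^2&\lesssim\Lambda\eta^2 .
\end{align*}
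By Lemma~\ref{lem:bank} and the triangle inequality, $\E\|g_t\|^2\lesssim\Lambda$ and $\E\|g_t-g_{t-1}\|^2\lesssim\Lambda\eta^2$ for a fresh gradient sample. No continuity of the rule \eqref{eq:read} is needed here.

The difference $\vv_t-\E'g_t$ is the sum of the sampling error at the last reset and fewer than $K$ later sampling errors. The first of these is zero after an exact reset, where $\delta_{t_0}=0$. Each error has mean zero given everything drawn before its gradient samples, so the errors are orthogonal. Hence
\[
\E\|\vv_t-\E'g_t\|^2\lesssim\Lambda/b_0+K\Lambda\eta^2/b\le2\eta^2 .
\]
The bias contributes $\lesssim\E(\delta_t^2+\delta_t^4)\lesssim\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Accuracy.} We have $\chi_t\ge0$, and Lemma~\ref{lem:smooth} gives
\[
\Phi(\w_{t+1})\le\Phi(\w_t)-\eta\chi_t+\eta\Delta_t+L_\Phi\eta^2/2 .
\]
At least half of the values $\chi_0,\dots,\chi_{S-1}$ are no smaller than $\chi_{\hat t}$. Summing over $t$ yields
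\[
\chi_{\hat t}\le\frac2S\sum_{t<S}\chi_t\le\frac8{\eta S}+L_\Phi\eta+\frac2S\sum_{t<S}\Delta_t .
\]
By Lemma~\ref{lem:grad} and Jensen's inequality, $\E\chi_{\hat t}^2\lesssim\eta^2$. Given the whole run, each index is selected with probability at most $2/S$. Lemmas~\ref{lem:bank} and~\ref{lem:grad} therefore give $\E[\Delta_{\hat t}^2+\delta_{\hat t+1}^2]\lesssim\eta^2$.

The point $\w_t\in\W$ is interior to the ball in the update, so the normal cones of the two constraints add. Thus there is $\nu\ge0$, with $\nu=0$ unless $\|\w_{t+1}-\w_t\|=\eta$, such that
\[
-\vv_t-\nu(\w_{t+1}-\w_t)\in\mathcal N_\W(\w_{t+1}).
\]
Taking the inner product with $\w_t-\w_{t+1}$ shows that $\nu\|\w_{t+1}-\w_t\|\le\chi_t$. At the output, therefore,
\[
\G_\Phi\le\chi_{\hat t}+\Delta_{\hat t}+L_\Phi\eta .
\]
The gradient $\nabla_\w F(\hat\w,\hat\bt)$ is given by the formula in Lemma~\ref{lem:smooth} with $r_{i,\hat\beta_i}$ in place of $r_i^*$. By Lemma~\ref{lem:cal}, each of $|\G_F-\G_\Phi|$, $\max_iR_i$ and $\Lambda^{-1/2}\max_i|\hat\tau_i-\tau_i^*|$ is $\lesssim\delta_{\hat t+1}$. Altogether,
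\[
\E\Big[\G_F^2+\G_\Phi^2+\max_iR_i^2+\Lambda^{-1}\max_i|\hat\tau_i-\tau_i^*|^2\Big]\le C_2\eta^2
\]
with $C_2\lesssim1$. Take $C_0=\max\{G\bb,\sqrt{C_2}\}$.

\emph{Cost.} Let $N'=\min\{N,\Lambda/\eta^2\}$. A reset takes $O(N')$ calls; for an exact reset, the $N$ embeddings and their derivatives determine $\nabla\Phi$. The following $K-1$ steps take $O((K-1)b)$ calls. This is also $O(N')$: it vanishes if $K=1$, and otherwise $K\le2\sqrt{N'/\Lambda}$. Since $K\le S$, there are $O(S/K)$ resets. By \eqref{eq:par}, $\max\{1,\sqrt{N'/\Lambda}\}\lesssim K$. Hence
\[
Q=O(SN'/K)\lesssim\eta^{-2}\min\{N,\sqrt{\Lambda N'}\},
\]
which is the stated bound. All calls of step $t$ are at the known points $\w_t$ and $\w_{t-1}$, so they can be split into batches of size $B$. This gives $T=O(S+Q/B)$.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

In this section, $C$ denotes an absolute constant that may change between occurrences.

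\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
\emph{A chain.} Fix integers $q\ge16$, $J\ge2$ and $p\ge1$. Draw $\theta_1,\dots,\theta_J$ independently and uniformly from $\{\pm(qp)^{-1/2}\}^{qp}$, and split the coordinates into $q$ blocks of size $p$. For $u=(u_1,\dots,u_J)$ with $u_t\in\R^{qp}$, let $y_t=\ip{\theta_t}{u_t}$. Let $y_t^{j}$ be the contribution of block $j$ to $y_t$.

Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. Put $\Gamma_0=1$, $\Gamma_t=\Gamma(y_t)$, and
\[
\bar f=-\sum_{t=1}^J\Gamma_{t-1}(1+y_t),\qquad
\alpha_t=\Gamma_{t-1}\Big(1-\Gamma\Big(\sum_{s\ge t}\Gamma_s\Big)\Big),\qquad
f_j=\bar f-\sum_{t=1}^J\alpha_t(qy_t^{j}-y_t).
\]
The average of $f_1,\dots,f_q$ is $\bar f$. The feasible set is $\mathcal U=\{u:\|u_t\|\le1\text{ for all }t\}$.

\emph{Regularity.} Suppose that $\|u_t\|<2$ for all $t$, and differentiate along a unit direction $(\zeta_t)_t$. Since $\Gamma\ge0$ has a bounded second derivative, $(\Gamma')^2\le C\Gamma$. Hence $|\dot\Gamma_s|\le C\sqrt{\Gamma_s}\|\zeta_s\|$ and $|\ddot\Gamma_s|\le C\|\zeta_s\|^2$.

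The function $\alpha_t$ vanishes near $u$ unless $\sum_{s\ge t}\Gamma_s<1$. If such indices exist, they form a segment $\{t_0,\dots,J\}$, and $\sum_{s\ge t_0-1}\Gamma_s<2$. By Cauchy--Schwarz, the sums of $|\dot\Gamma_s|$ and $|\ddot\Gamma_s|$ over $s\ge t_0-1$ are at most $C$. The product rule then gives $\sum_t(|\alpha_t|+|\dot\alpha_t|+|\ddot\alpha_t|)\le C$.

Each linear form $qy_t^j-y_t$ has norm at most $2\sqrt q$. The Hessian of $\bar f$ is block tridiagonal with bounded blocks. Therefore
\begin{equation}\label{eq:reg}
|f_j|\le C(J+\sqrt q),\qquad\|\nabla f_j\|\le C(\sqrt J+\sqrt q),\qquad\|\nabla^2f_j\|\le C\sqrt q .
\end{equation}

\emph{Large gradient.} Suppose that $u\in\mathcal U$ and $y_J<3/4$. Let $t$ be the first index with $y_t<3/4$. Then $\Gamma_{t-1}=1$. Since $\Gamma'\ge0$ and all $1+y_s\ge0$, we have $\nabla_{u_t}\bar f=-a\theta_t$ with $a\ge1$. The normal cone in this block is $\{0\}$ or the ray through the unit vector $u_t$, and $\ip{\theta_t}{u_t}<3/4$. Hence
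\begin{equation}\label{eq:large}
\dist(0,\nabla\bar f(u)+\mathcal N_{\mathcal U}(u))\ge\sqrt{1-9/16}>1/2 .
\end{equation}

\emph{Slow progress.} Divide the queries into phases $1,\dots,J-1$, where a phase is either $\lfloor q/16\rfloor$ consecutive queries or one batch. Treat the output as the only point of phase $J$. Consider a simulated run in which a query to $f_j$ in phase $t$ is answered with $\Gamma_s$ replaced by zero for all $s\ge t$. Then $\alpha_t=\Gamma_{t-1}$, so $y_t$ cancels. The answer depends only on $\theta_1,\dots,\theta_{t-1}$ and on block $j$ of $\theta_t$.

Consider a point $u\in\mathcal U$ chosen in phase $t$. Condition on the algorithm's random seed, on $\theta_1,\dots,\theta_{t-1}$, and on the blocks of $\theta_t$ revealed before $u$ is chosen. There are at most $q/16$ such blocks, and none if the phase is one batch. They contribute at most $1/4$ to $y_t$. All remaining signs are independent and uniform, so Hoeffding's inequality gives $\Pr(y_s\ge1/2)\le e^{-qp/32}$ for each $s\ge t$.

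For large $p$, a union bound shows that with probability at least $1/2$ none of these events occurs. In that case the simulated answers are the true answers, and the output satisfies \eqref{eq:large}.

\emph{Realization by an encoder.} Let $c>0$ be a small absolute constant and put $\kappa=8\epsilon/c$. Choose $\epsilon_0$ so that $\kappa\le1/4$. For $16\le q\le\min\{n,\kappa^{-2}\}$, set
\[
J=\Big\lfloor\frac1{\sqrt q\kappa^2}\Big\rfloor\ge4,\qquad \W=\sqrt q\kappa\,\mathcal U,\qquad \ell_j(\w)=c\sqrt q\kappa^2f_j\Big(\frac{\w}{\sqrt q\kappa}\Big).
\]
By \eqref{eq:reg}, the value, gradient and Hessian of $\ell_j$ are bounded by $cC$. Assign each $\ell_j$ to $\lfloor n/q\rfloor$ images, and assign the zero function to the other images. Let $\mathbf b_1,\dots,\mathbf b_{2n}$ be orthonormal. If image $i$ is assigned $\ell$, define
\[
\e(\w;\z_i)=\mathbf b_i,\qquad \e(\w;\z_i^+)=-\ell(\w)\mathbf b_i+\sqrt{1-\ell(\w)^2}\,\mathbf b_{n+i}.
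\]
For small $c$, Assumption~\ref{ass} holds with $G=L=1$. An encoder call is answered by at most one query to some $f_j$.

Views of different images are orthogonal, so $h_i(\w,\z)=\ell(\w)$ for every negative $\z$. For every $\bt$, the gradient $\nabla_\w F$ is therefore $c\kappa\nabla\bar f$ multiplied by $q\lfloor n/q\rfloor/n\ge1/2$. By \eqref{eq:large}, after at most $J-1$ phases we have $\G_F>c\kappa/4=2\epsilon$ with probability at least $1/2$. Thus $\E\G_F^2>\epsilon^2$ for some choice of the signs.

Taking $q=16$ and one batch per phase gives $T=\Omega(\epsilon^{-2})$. Taking $q=\min\{n,\lfloor\kappa^{-2}\rfloor\}$ and $\lfloor q/16\rfloor$ queries per phase gives $BT=\Omega(qJ)=\Omega(\min\{\sqrt n\epsilon^{-2},\epsilon^{-3}\})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let both views of each image have the same embedding $\pm\mathbf b_1$, independent of $\w$. Image $1$ has the sign $+$, and the algorithm knows this. Let $\pi$ be the fraction of the other images with the sign $+$, and let $x=\log(\pi/(1-\pi))$. For anchor $1$,
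\[
D(x,\beta)=2\beta p-\log(1+e^{x+2\beta})+\log(1+e^x)\le2\beta p,\qquad p=\frac{e^{x+2\beta}}{1+e^{x+2\beta}} .
\]
Suppose that $x\in[-2\bb-3,-2\bb]$, so that $p\le1/2$ for all $\beta\le\bb$. If $\bb$ is large enough in terms of $\rho$, then
\[
D(x,\bb)\ge\bb/11-\log2>2\rho,\qquad D(x,\beta)\le4e^{4-2\bb}<\rho/2\ \text{ for }\beta\le2 .
\]
Hence $R_1\le2\epsilon$ forces $2<\beta<\bb$ and $|D(x,\beta)-\rho|\le2\epsilon$. For such $\beta$,
\begin{equation}\label{eq:sens}
\partial_xD=2\beta p(1-p)-p+\pi\ge\beta p/2\ge D/4 .
\end{equation}

Let $a=128\epsilon/\rho\le1$. Under hypothesis $\iota\in\{0,1\}$, draw the signs of images $2,\dots,n$ independently with log-odds $x_\iota$, where $x_1=-2\bb-1$ and $x_0=x_1-a$. For large $n$, the realized $x$ lies within $a/4$ of $x_\iota$ with probability at least $0.99$.

No single $\beta$ has residual at most $2\epsilon$ for a value of $x$ in each of these two windows. Two such values differ by at least $a/2$, so \eqref{eq:sens} would give
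\[
\rho+2\epsilon\ge e^{a/8}(\rho-2\epsilon)\ge(1+16\epsilon/\rho)(\rho-2\epsilon)>\rho+2\epsilon .
\]
By Markov's inequality, $R_1\le2\epsilon$ with probability at least $3/4$. The output $\tau_1$ therefore identifies $\iota$ with probability at least $0.74$ under each hypothesis. By Pinsker's inequality, the two laws of the transcript have KL divergence at least $2(0.48)^2$. Each call reveals at most one new sign, which contributes at most $Ce^{x_1}a^2\le Ca^2/\Lambda$ to this divergence. Thus $Q=\Omega(\Lambda/a^2)=\Omega(\Lambda\rho^2\epsilon^{-2})$.
\end{proof}

\end{document}
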